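\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\hat{\Delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Identifying Correlation in a Stream without Case Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gu and Zhang proved that the squared $\ell_2$ distance between the joint distribution of a stream of pairs and the product of its marginals can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, in one pass and $\mathcal{O}(\epsilon^{-4}\log\delta^{-1})$ space. Their proof is a long case analysis of the variance of a hashed counter matrix.

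\noindent We prove the theorem for the same algorithm from one short lemma about merging rows. This halves their variance bound, makes it sharp, and needs only 4-wise independent hashing. The theorem as stated allows any algorithm, and in that form we give a still shorter proof, with $\epsilon^{-2}$ in place of $\epsilon^{-4}$. Its only estimate is the Cauchy--Schwarz inequality for four numbers.
\end{abstract}

\section{Introduction}

A stream of $N\ge1$ pairs $(i,j)\in[n]^2$ has an empirical joint distribution $\hat s$ with marginals $\hat p$ and $\hat q$. The two coordinates are independent under $\hat s$ exactly when the matrix
$$\D=\hat s-\hat p\hat q^{\top}$$
vanishes, so $\norm{\D}^2=\sum_{i,j}\D_{i,j}^2$ measures their correlation. The main theorem of Gu and Zhang \cite{GZ} says that a one-pass algorithm with $\mathcal{O}(\epsilon^{-4}\log\delta^{-1})$ space can return a value in $(1\pm\epsilon)\norm{\D}^2$ with probability at least $1-\delta$.

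One can read this as a guarantee for their counter matrix algorithm, or literally, as an existence statement. The shortest earlier proof is different for the two readings, so we treat both:
\begin{enumerate}
\item \textbf{For the counter matrix algorithm} (Theorem \ref{thm:cm}), we merge first the rows and then the columns. Each step involves only a sum of uncorrelated collision indicators.
\item \textbf{For the existence statement} (Theorem \ref{thm:ex}), we use fourth roots of unity as signs. The square of the sketch is then a combination of orthonormal monomials, each of which occurs at most four times.
\end{enumerate}
Either argument alone proves the theorem. They share only the standard facts of Section \ref{sec:pre}. Table \ref{tab:not} lists the notation, which mostly follows \cite{GZ}.

\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\hat s_{i,j}$ & Fraction of the stream equal to $(i,j)$\\
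$\one$ & All-ones column vector\\
$\hat p,\hat q$ & Marginals $\hat s\one$ and $\hat s^\top\one$\\
$\norm{M}$ & Square root of the sum of the squared entries of $M$\\
$A,B$ & Side length of a counter matrix, and number of repetitions\\
$\epsilon,\delta$ & Relative error in $(0,1]$, and failure probability in $(0,1/2]$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\section{Related Work}

\subsection{Counter Matrices}
The only analysis of the counter matrix that we know is the one in \cite{GZ}. It expands the variance as a sum over eight indices, sorts the terms by the relative position of four cells, and estimates the resulting sums over rectangles and trapezoids.

Our replacement combines two existing ideas. Thorup and Zhang \cite{TZ} estimate the second moment of a vector from unsigned hashed counters, and Lemma \ref{lem:merge} is their calculation with vectors in place of scalars. Analyzing a product of sketches one coordinate at a time is a standard device, used for example by Ahle et al.\ \cite{Ahle}.

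\subsection{Sketching of Sketches}\label{sec:sos}
The existence statement, even with $\epsilon^{-2}$, goes back to Indyk and McGregor \cite{IM}. They maintain $Z=\sum_{i,j}\D_{i,j}x_iy_j$ for 4-wise independent signs $x_i,y_j\in\{\pm1\}$. The difficulty is to bound $\E[Z^4]$. Their proof, with its constant corrected by Braverman et al.\ \cite{BCLMO}, counts rectangles.

The shortest proof we know is the induction behind the higher-order Khintchine inequality (see \cite[Lemma 19]{Ahle}). It first establishes the bound $\E[(\sum_i v_ix_i)^4]\le3\norm{v}^4$ of Alon, Matias and Szegedy \cite{AMS} by listing the pairings of four indices. It then conditions on $y$, applies this bound to $x$, uses Minkowski's inequality, and applies the bound again to $y$.

Complex signs are known to lower the constant from $3$ to $2$ per coordinate; see Wacker, Ohana and Filippone \cite{WOF}, Meyer and Avron \cite[Theorem 10]{MA}, and Sharma et al.\ \cite{SKPK}. Those works also pass from a moment bound for one factor to the product. Thus neither the complex signs nor the constant in Lemma \ref{lem:four} is new. We use complex signs because they let us treat both coordinates at once, by squaring and applying Parseval's identity. That is the classical argument for $L^4$ norms of lacunary series (see Rudin \cite{Rudin}). We have not seen it applied to this problem.

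\section{Preliminaries}\label{sec:pre}

Space is counted in words of $\mathcal{O}(\log(nN/\epsilon))$ bits, so that a counter takes one word.

A random function $h:[n]\to[A]$ is \emph{4-wise independent} if its values at any four or fewer distinct points are independent and uniform. Fully random functions qualify. When $A$ is a power of two, four words suffice to store such a function \cite{WC}: evaluate a uniformly random polynomial of degree at most three over the smallest field $\mathbb{F}_{2^w}$ with $2^w\ge\max(n,A)$, and keep $\log_2A$ bits of the value.

Both proofs end with the usual median argument.

\begin{lemma}[Median]\label{lem:med}
Suppose $\E[W]=\mu\ge0$ and $\Var[W]\le\epsilon^2\mu^2/4$. The median of $B\ge8\ln\delta^{-1}$ independent copies of $W$ lies in $(1\pm\epsilon)\mu$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
If $\mu=0$, then $W=0$ almost surely. Otherwise, by Chebyshev's inequality, each copy misses the interval with probability at most $1/4$. The median misses only if at least $B/2$ copies do. By Hoeffding's inequality \cite{Hoef}, this has probability at most $e^{-2B(1/4)^2}\le\delta$.
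\end{proof}

\section{Counter Matrix Algorithm}

Algorithm \ref{alg:cm} is the algorithm of \cite{GZ}, with the requirement on the hash functions made explicit. Throughout, $A\ge2$.

\begin{algorithm}[H]
\caption{One run of the counter matrix algorithm}\label{alg:cm}
draw 4-wise independent $h_1,h_2:[n]\to[A]$, independently of each other\;
$C\gets$ the $A\times A$ zero matrix\;
\For{each pair $(i,j)$ of the stream}{add $1$ to $C_{h_1(i),h_2(j)}$\;}
$\tilde\Delta\gets C/N-(C\one)(C^\top\one)^\top/N^2$\;
\Return $\Upsilon=\norm{\tilde\Delta}^2/(1-1/A)^2$\;
\end{algorithm}

\subsection{Analysis}

For $h:[n]\to[A]$, let $H$ be the $A\times n$ matrix with $H_{a,i}=1$ if $h(i)=a$, and $0$ otherwise. Multiplying by $H$ on the left adds together the rows that have the same hash value. Put $S=H/\sqrt{1-1/A}$.

\begin{lemma}[Merging Rows]\label{lem:merge}
Let $M$ be a real matrix whose rows $v_1,\dots,v_n$ add up to the zero vector, and let $h$ be 4-wise independent. Then
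$$\E\norm{SM}^2=\norm{M}^2,\qquad \E\norm{SM}^4\le\frac{A+1}{A-1}\norm{M}^4.$$
\end{lemma}
\begin{proof}
Let $e_{i,k}$ be the indicator of the event $h(i)=h(k)$, minus $1/A$. Since $\sum_{i,k}\langle v_i,v_k\rangle=0$,
$$\norm{HM}^2=\sum_{h(i)=h(k)}\langle v_i,v_k\rangle=\sum_{i,k}e_{i,k}\langle v_i,v_k\rangle.$$
Dividing by $e_{i,i}=1-1/A$ gives
$$\norm{SM}^2=\norm{M}^2+\frac{2A}{A-1}\sum_{i<k}e_{i,k}\langle v_i,v_k\rangle.$$
For $i<k$, the $e_{i,k}$ have mean $0$ and variance $(A-1)/A^2$. They are also uncorrelated. Indeed, if $\{i,k\}\ne\{i',k'\}$, then one index of the first pair, say $i$, is absent from the second. Given $h(k),h(i'),h(k')$, the value $h(i)$ is uniform, so $e_{i,k}$ still has mean $0$ while $e_{i',k'}$ is fixed. Hence $\norm{SM}^2$ has mean $\norm{M}^2$, and
\begin{equation}\label{eq:var}
\Var\bigl[\norm{SM}^2\bigr]=\frac{4}{A-1}\sum_{i<k}\langle v_i,v_k\rangle^2
\le\frac{4}{A-1}\sum_{i<k}\norm{v_i}^2\norm{v_k}^2\le\frac{2}{A-1}\norm{M}^4.
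\end{equation}
Adding the square of the mean finishes the proof.
\end{proof}

The algorithm performs this operation twice.

\begin{lemma}[Mean and Variance]\label{lem:mv}
$\E[\Upsilon]=\norm{\D}^2$ and $\Var[\Upsilon]\le\dfrac{4A}{(A-1)^2}\norm{\D}^4$.
\end{lemma}
\begin{proof}
Let $H_1,S_1$ and $H_2,S_2$ be the matrices of $h_1$ and $h_2$. The matrix $C/N=H_1\hat sH_2^\top$ has marginals $H_1\hat p$ and $H_2\hat q$. Therefore $\tilde\Delta=H_1\D H_2^\top$, and
$$\Upsilon=\norm{S_2(S_1\D)^\top}^2.$$
Since $\hat p$ and $\hat q$ are the marginals of $\hat s$, we have $\one^\top\D=0$ and $\D\one=0$. So the rows of $\D$ add up to zero, and so do the rows of $(S_1\D)^\top$, whatever $h_1$ is. Apply Lemma \ref{lem:merge} to $h_2$ with $h_1$ fixed, and then to $h_1$:
$$\E[\Upsilon]=\E\norm{S_1\D}^2=\norm{\D}^2,\qquad
\E[\Upsilon^2]\le\frac{A+1}{A-1}\E\norm{S_1\D}^4\le\Bigl(\frac{A+1}{A-1}\Bigr)^2\norm{\D}^4.$$
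Subtracting $\norm{\D}^4$ gives the variance bound.
\end{proof}

\begin{theorem}[Counter Matrix Algorithm]\label{thm:cm}
For $A\ge18/\epsilon^2$ and $B\ge8\ln\delta^{-1}$, the median of $B$ independent runs of Algorithm \ref{alg:cm} lies in $(1\pm\epsilon)\norm{\D}^2$ with probability at least $1-\delta$. In particular, one pass and $\mathcal{O}(\epsilon^{-4}\log\delta^{-1})$ space suffice for such an estimate.
\end{theorem}
\begin{proof}
We have $(A-1)^2/A\ge A-2\ge16/\epsilon^2$, so Lemma \ref{lem:mv} gives $\Var[\Upsilon]\le\epsilon^2\norm{\D}^4/4$ and Lemma \ref{lem:med} applies. Choose the least admissible $B$ and the least admissible power of two for $A$. Run in parallel, the copies need $\mathcal{O}(A^2B)$ words, hash functions included.
\end{proof}

\subsection{Implementation}
No rounding is needed, because $N^2\tilde\Delta$ is an integer matrix. The analysis in \cite{GZ} treats $h_1,h_2$ as random functions, and Theorem \ref{thm:cm} covers that case with their choice of $A$ and $B$. Their experiments use linear hash functions, which are not 4-wise independent, and we make no claim about those.

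\section{Sketching of Sketches with Complex Signs}

We now prove the existence statement directly, without using the previous section. Let $x,y:[n]\to\{\pm1,\pm\sqrt{-1}\}$ be 4-wise independent, and independent of each other. Keep the sums $t_1,t_2,t_3$ of $x_iy_j$, of $x_i$ and of $y_j$ over the pairs $(i,j)$ of the stream. These are Gaussian integers, stored exactly in six words. As in \cite{IM}, they determine
$$Z=\frac{t_1}{N}-\frac{t_2t_3}{N^2}=\sum_{i,j}\D_{i,j}\,x_iy_j.$$

\begin{lemma}[Fourth Moment]\label{lem:four}
$\E|Z|^2=\norm{\D}^2$ and $\E|Z|^4\le4\norm{\D}^4$.
\end{lemma}
\begin{proof}
Distinct monomials of degree at most two in $x$ and at most two in $y$ are orthonormal. Indeed, one such monomial times the conjugate of another involves at most four of the $x_i$ and four of the $y_j$. These variables are independent, and one of them has exponent $\pm1$ or $\pm2$, so the mean is $0$.

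The first claim follows at once. For the second, write
$$Z^2=\sum_{i,j,k,l}\D_{i,j}\D_{k,l}\;x_ix_k\,y_jy_l.$$
A monomial $x_ix_ky_jy_l$ determines each of $(i,k)$ and $(j,l)$ up to order, so its coefficient is a sum of at most four of the terms $\D_{i,j}\D_{k,l}$. Now $\E|Z^2|^2$ is the sum of the squared coefficients, and Cauchy--Schwarz gives
\[\E|Z|^4=\E|Z^2|^2\le4\sum_{i,j,k,l}\D_{i,j}^2\D_{k,l}^2=4\norm{\D}^4.\qedhere\]
\end{proof}

\begin{theorem}[Existence]\label{thm:ex}
A value that lies in $(1\pm\epsilon)\norm{\D}^2$ with probability at least $1-\delta$ can be computed in one pass with $\mathcal{O}(\epsilon^{-2}\log\delta^{-1})$ space, and hence with $\mathcal{O}(\epsilon^{-4}\log\delta^{-1})$ space.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:four}, $|Z|^2$ has mean $\norm{\D}^2$ and variance at most $3\norm{\D}^4$. Apply Lemma \ref{lem:med} to the average of $\lceil12/\epsilon^2\rceil$ independent copies. Each copy takes $\mathcal{O}(1)$ words.
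\end{proof}

\section{Results}

The proofs are now complete. This section compares their bounds with the earlier ones.

\subsection{Comparison of Constants}
In the normalization of \cite{GZ}, Lemma \ref{lem:mv} gives
$$\Var\bigl[\norm{\tilde\Delta}^2\bigr]\le\frac{4(A-1)^2}{A^3}\norm{\D}^4\le\frac4A\norm{\D}^4,$$
where they obtain $8\norm{\D}^4/A$. For $A=2$, the value $\Upsilon$ is the estimator $Z^2$ of \cite{IM} with real signs $(-1)^{h_1(i)}$ and $(-1)^{h_2(j)}$. In that case Lemma \ref{lem:mv} recovers the bound $\Var[\Upsilon]\le8\norm{\D}^4$ of \cite{BCLMO}.

\subsection{Dependence on $A$}
The short proof loses nothing. Let $n$ be even, let $\sigma_i=(-1)^i$, and let the stream contain once each pair $(i,j)$ with $\sigma_i=\sigma_j$. Then $\D=\sigma\sigma^\top/n^2$, so $\Upsilon=\norm{S_1\sigma}^2\norm{S_2\sigma}^2/n^4$ is a product of two independent factors. The equality in \eqref{eq:var} yields
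$$\frac{\Var[\Upsilon]}{\norm{\D}^4}=\Bigl(1+\frac{2(1-1/n)}{A-1}\Bigr)^2-1.$$
As $n\to\infty$, this tends to the constant $4A/(A-1)^2$ of Lemma \ref{lem:mv}. In particular, the variance of order $\norm{\D}^4/A^2$ reported for the experiments in \cite{GZ} does not hold for every stream.

\section{Conclusion}
We gave two proofs of the theorem of Gu and Zhang:
\begin{enumerate}
\item \textbf{For their algorithm}, the sum over eight indices and its cases are replaced by a sum of uncorrelated terms over pairs, used twice.
\item \textbf{For the existence statement}, the pairing count, the conditioning and Minkowski's inequality of Section \ref{sec:sos} are replaced by the observation that a monomial occurs at most four times in $Z^2$.
\end{enumerate}

\end{document}
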